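# Convex Underestimation by Piecewise Quadratic Perturbation: A Short Proof for Spline αBB Underestimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Meyer and Floudas on spline αBB underestimators. A twice continuously differentiable function $f$ on a box is perturbed by a separable quadratic spline $q$ that vanishes at the vertices and whose curvature parameters may have either sign. The function $f-q$ is smooth. It is convex if and only if its Hessian is positive semidefinite on every cell of the grid, and it lies below $f$ if and only if a sign condition holds at finitely many stationary points. This condition covers nonnegative parameters and both of the original rules for negative parameters. Convexity follows from one integral identity, and the three underestimation results follow from one argument about a minimizer. Only the calculus of one variable and the chain rule are used.

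**Key words:** αBB, Convex underestimator, Global optimization, Maximum principle, Splines

## 1. Introduction

This paper concerns the validity of the spline underestimator of Meyer and Floudas (2005). In the αBB method (Maranas and Floudas, 1994; Adjiman et al., 1998) a $C^2$ function $f$ on a box $\mathbf{x}=[\underline{x}_1,\bar{x}_1]\times\cdots\times[\underline{x}_n,\bar{x}_n]$ is relaxed to

$$f(x)-\sum_{i=1}^n\alpha_i(x_i-\underline{x}_i)(\bar{x}_i-x_i),$$

with each $\alpha_i\geq0$ large enough to make the result convex. Meyer and Floudas partition the range of each variable, give each subinterval its own $\alpha$, and join the parabolas into a smooth spline. They show that the result is a convex underestimator, provided that its Hessian is positive semidefinite on each cell and that negative $\alpha$'s obey certain rules.

Their proof has several independent parts. The spline is obtained from a linear system. For nonnegative $\alpha$'s, underestimation is deduced from concavity, Jensen's inequality and Carathéodory's theorem (their Lemma 4.2 and Proposition 4.3). For negative $\alpha$'s, it is deduced from an induction over the subintervals (Lemma 5.4 and Proposition 5.5). A third argument, comparing the slopes of three splines, justifies splitting the domain (Proposition 5.6). Convexity is obtained by passing gradient monotonicity from cell to cell (Proposition 4.5).

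The convexity statement can also be derived from general theory. Bauschke et al. (2016) give conditions under which a piecewise convex function is convex, and these apply to $C^1$ functions on a subdivided box of dimension at least two. Their proof cuts a segment at the boundaries of the pieces and matches subgradients inductively. Another route is the generalized Hessian calculus of Hiriart-Urruty et al. (1984). Neither addresses underestimation, and for negative $\alpha$'s we know of no proof other than the original.

The proof below uses none of these results. It rests on two observations.

- Since the perturbation is separable, the usual formula expressing a change of gradient as an integral of the Hessian holds along *every* segment. Segments need not be cut, and cells need not be glued.
- At its last minimizer, if this is an interior point, a spline must curve upwards. Applied to the spline minus an inscribed polygon, this fact yields all three underestimation results together.

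The tools are classical, and the contribution is their use to shorten the proof. The integral formula is the textbook one for $C^2$ functions. Examining an extreme minimizer is a standard device for one-dimensional maximum principles (see Protter and Weinberger, 1967, for that subject). Testing a nonsmooth function by touching it with a smooth one is familiar from viscosity solutions (Crandall et al., 1992). The spline, the stationary point rule and domain splitting are due to Meyer and Floudas.

Section 2 defines the underestimator and states the theorem, and Section 3 shows the idea on an example. The whole proof is in Section 4. Section 5 derives the formulae needed for computation.

## 2. The α Spline Underestimator

Let $f$ be twice continuously differentiable on a neighbourhood of $\mathbf{x}$. For each $i$, fix *knots* $\underline{x}_i=x_i^0<x_i^1<\cdots<x_i^{N_i}=\bar{x}_i$ and real numbers $\alpha_i^1,\ldots,\alpha_i^{N_i}$ of either sign. Put

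$$\phi(x):=f(x)-q(x),\qquad q(x):=\sum_{i=1}^n q_i(x_i),$$

where

$$q_i(t)=\alpha_i^k(t-x_i^{k-1})(x_i^k-t)+\beta_i^kt+\gamma_i^k\quad\text{for }t\in[x_i^{k-1},x_i^k]. \tag{1}$$

The coefficients $\beta_i^k$ and $\gamma_i^k$ are to be chosen so that

$$q_i\text{ is continuously differentiable},\qquad q_i(\underline{x}_i)=q_i(\bar{x}_i)=0. \tag{2}$$

These requirements are conditions (3)–(6) of Meyer and Floudas (2005).

A *cell* is a product $[x_1^{k_1-1},x_1^{k_1}]\times\cdots\times[x_n^{k_n-1},x_n^{k_n}]$ with $1\leq k_i\leq N_i$. The condition for convexity is the following.

**(C)** At every point $x$ of every cell, $\nabla^2f(x)+2\,\mathrm{diag}(\alpha_1^{k_1},\ldots,\alpha_n^{k_n})\succeq0$.

A *splitting* of variable $i$ is a subset of its knots, called *split points*, that includes both endpoints. Let $\ell_i$ be the piecewise affine function that interpolates $q_i$ at the split points, and put $r_i:=q_i-\ell_i$. On the *block* between two consecutive split points, $r_i$ has the form (1), is smooth, and vanishes at both ends. It is therefore the α spline of that block. The *trivial* splitting consists of the endpoints alone and gives $r_i=q_i$. The condition for underestimation is the following.

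**(U)** If $z\in[x_i^{k-1},x_i^k)$ is not a split point, $\alpha_i^k<0$ and $r_i'(z)=0$, then $r_i(z)\geq0$.

Each subinterval contributes at most one point $z$ to this test.

**THEOREM 2.1.** *For $f$, knots and real parameters $\alpha_i^k$ as above, the following hold.*

(a) *Conditions (1) and (2) determine a unique $q$. The function $\phi$ is continuously differentiable and equals $f$ at the vertices of $\mathbf{x}$.*

(b) *$\phi\leq f$ on $\mathbf{x}$ if and only if each variable has a splitting that satisfies (U).*

(c) *$\phi$ is convex on $\mathbf{x}$ if and only if (C) holds.*

Meyer and Floudas prove underestimation under three hypotheses, and each is a special case of (U).

1. *All $\alpha_i^k$ are nonnegative* (their Proposition 4.3). There is no point to test.
2. *The function $q_i$ has no stationary point in a subinterval with $\alpha_i^k<0$* (their Proposition 5.5). With the trivial splitting there is again no point to test.
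3. *The domain is split, and the spline of each block is nonnegative* (their Proposition 5.6). Then $r_i\geq0$ everywhere.

Thus, under (C), $\phi$ is a smooth convex underestimator of $f$ whenever each variable falls under one of these cases.

## 3. Geometric Interpretation

Consider $f(x)=3x^2-\tfrac14x^4$ on $[-2,2]$, with knots at the integers and $\alpha=(4,-1,-1,4)$. Since $f''(x)=6-3x^2$, condition (C) holds. The spline is

$$q(x)=\begin{cases}1+x^2,&|x|\leq1,\\(2-|x|)(4|x|-2),&1\leq|x|\leq2.\end{cases}$$

Its graph has two hills with a valley between them. The floor of a valley must lie where the graph curves upwards, that is, where $\alpha<0$. To show that $q\geq0$ it is enough to inspect these floors. Here the only one is $q(0)=1$, so (U) holds with the trivial splitting.

Alternatively, split at $0$. The polygon is $\ell(x)=1-\tfrac12|x|$, and $r(x)=x^2+\tfrac12|x|$ for $|x|\leq1$. No point remains to be tested, so $q$ lies above $\ell$. A polygon that touches a smooth graph from below at each of its corners can only bend downwards. Hence $\ell$ is concave, and $q\geq\ell\geq0$.

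## 4. Properties of the Underestimator

The three parts of Theorem 2.1 are proved in turn. Define the step function $\alpha_i(t):=\alpha_i^k$ for $t\in[x_i^{k-1},x_i^k)$, with $\alpha_i(\bar{x}_i):=\alpha_i^{N_i}$.

**PROPOSITION 4.1.** *Conditions (1) and (2) determine a unique $q$, and $\phi$ is a $C^1$ function equal to $f$ at the vertices.*

*Proof.* Equation (1) says only that $q_i''=-2\alpha_i^k$ on the $k$th subinterval. A $C^1$ function therefore has this form exactly when

$$q_i'(t)=c_i-2\int_{\underline{x}_i}^t\alpha_i(u)\,\mathrm{d}u \tag{3}$$

for some constant $c_i$. The condition $q_i(\underline{x}_i)=0$ determines $q_i$ from $q_i'$. The condition $q_i(\bar{x}_i)=0$ then says that $q_i'$ has mean zero, which holds for exactly one $c_i$. By (2), $q$ is $C^1$ and vanishes at the vertices. □

**PROPOSITION 4.2.** *$\phi\leq f$ on $\mathbf{x}$ if and only if each variable has a splitting that satisfies (U).*

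*Proof.* Assume (U), and suppose that $r_i$ has a negative minimum. Let $z$ be its *largest* minimizer. As $r_i$ vanishes at the split points, $z$ is not one of them, and so $r_i'(z)=0$. Choose $k$ with $z\in[x_i^{k-1},x_i^k)$. On this subinterval $r_i$ is a polynomial with second derivative $-2\alpha_i^k$, whence

$$0<r_i(x_i^k)-r_i(z)=-\alpha_i^k(x_i^k-z)^2.$$

Thus $\alpha_i^k<0$, and (U) gives $r_i(z)\geq0$, a contradiction. Hence $\ell_i\leq q_i$.

Equality holds at each interior split point $y$, so the one-sided slopes satisfy

$$\ell_i'(y-)\geq q_i'(y)\geq\ell_i'(y+).$$

The polygon $\ell_i$ is therefore concave. It vanishes at both endpoints, so $q_i\geq\ell_i\geq0$. Summing over $i$ gives $\phi\leq f$.

Conversely, if $q\geq0$, then fixing all variables but one at their endpoints shows that each $q_i\geq0$. The trivial splitting then satisfies (U). □

**PROPOSITION 4.3.** *$\phi$ is convex on $\mathbf{x}$ if and only if (C) holds.*

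*Proof.* Assume (C). Then

$$M(x):=\nabla^2f(x)+2\,\mathrm{diag}(\alpha_1(x_1),\ldots,\alpha_n(x_n))$$

is positive semidefinite at every point of $\mathbf{x}$. Let $x$ and $x+d$ lie in $\mathbf{x}$, and put $g(t):=\phi(x+td)$ for $t\in[0,1]$. The substitution $u=x_i+sd_i$ in (3) gives

$$q_i'(x_i+td_i)-q_i'(x_i)=-2d_i\int_0^t\alpha_i(x_i+sd_i)\,\mathrm{d}s.$$

This also holds when $d_i=0$, since both sides vanish. Multiply by $d_i$, sum over $i$, and subtract from the identity

$$d^T\nabla f(x+td)-d^T\nabla f(x)=\int_0^td^T\nabla^2f(x+sd)\,d\;\mathrm{d}s.$$

The result is

$$g'(t)-g'(0)=\int_0^td^TM(x+sd)\,d\;\mathrm{d}s.$$

The integrand is nonnegative, so $g'$ is nondecreasing and $g$ is convex. As the segment was arbitrary, $\phi$ is convex.

Conversely, the matrix in (C) is $\nabla^2\phi$ in the interior of the cell. If $\phi$ is convex, this matrix is positive semidefinite there, and by continuity on the whole cell. □

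This completes the proof of Theorem 2.1.

## 5. Computing with Nonconcave Perturbations

The proof did not require the values of the coefficients, but an implementation does. They follow quickly from (3). In this section we fix a variable, omit its index, and write $[a,b]$ for its range and $h^k:=x^k-x^{k-1}$.

### 5.1. THE COEFFICIENTS β AND γ

By (1), $\beta^kt+\gamma^k$ is the chord of $q$ over the $k$th subinterval, and $\beta^k$ is the value of $q'$ at its midpoint. Applying (3) at two consecutive midpoints gives

$$\beta^{k+1}-\beta^k=-\alpha^kh^k-\alpha^{k+1}h^{k+1}=:s^k.$$

The chords form a continuous polygon that vanishes at $a$, so

$$\beta^kt+\gamma^k=\beta^1(t-a)+\sum_{j<k}s^j(t-x^j).$$

Setting this to zero at $t=b$, $k=N$, and then comparing coefficients, we obtain

$$\beta^1=\sum_{j=1}^{N-1}s^j\,\frac{x^j-b}{b-a},\qquad\beta^k=\beta^1+\sum_{j<k}s^j,\qquad\gamma^k=-\beta^1a-\sum_{j<k}s^jx^j.$$

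These are Equations (7)–(9) of Meyer and Floudas (2005), except for the sign of the last sum. The minus sign agrees with the values in their Table 1.

### 5.2. SLOPES AT THE KNOTS

Integrating (3) over $[a,b]$ gives $(b-a)c=2\int_a^b(b-u)\alpha(u)\,\mathrm{d}u$. Substituting this into (3) at $t=x^k$ yields

$$(b-a)\,q'(x^k)=\sum_{j\leq k}\alpha^jh^j(2a-x^{j-1}-x^j)+\sum_{j>k}\alpha^jh^j(2b-x^{j-1}-x^j). \tag{4}$$

If $\alpha^k<0$, then $q'$ increases on $[x^{k-1},x^k]$. This interval is then free of stationary points exactly when

$$q'(x^{k-1})>0\quad\text{or}\quad q'(x^k)<0.$$

By (4), both inequalities are linear in $\alpha$. Solving them for a single $\alpha^j$ shows how far that parameter may be changed. This replaces the separate treatment of $j<k$, $j=k$ and $j>k$ in Lemmas 5.1–5.3 of Meyer and Floudas (2005).

*Illustration:* Meyer and Floudas consider $f(x)=x^3$ on $[-1,1]$, with eight equal subintervals and

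$$\alpha=\left(3,\tfrac94,\tfrac32,\tfrac34,0,-\tfrac34,\alpha^7,0\right).$$

Equation (4) gives $q'(\tfrac34)=-(57+52\alpha^7)/128$, so the limiting value of $\alpha^7$ is $-57/52\approx-1.096$, as they found. At exactly this value, $\tfrac34$ is a stationary point at the end of a subinterval with negative $\alpha$, and the hypothesis of their Proposition 5.5 just fails.

Theorem 2.1 still applies. The derivative $q'$ increases strictly on $[\tfrac14,\tfrac34]$, so it is negative on $[\tfrac14,\tfrac34)$, and (U) has no point to test for the trivial splitting. Condition (C) holds because $\alpha^k\geq-3x^{k-1}$ for every $k$.

## 6. Conclusion

The properties of the spline αBB underestimator follow from the integral representation (3). Integrating along a segment proves convexity under (C), with no analysis of how cells meet. Examining the largest minimizer proves underestimation under (U), which includes concave perturbations, nonconcave perturbations without stationary points on their strictly convex pieces, and domain splitting. Both conditions are necessary as well as sufficient.
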